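# Uniformity on the Sphere Makes Contrastive PCA Distribution-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Sun and Yang proposed that uniformity protects contrastive learning from background noise, and analysed this for Gaussian backgrounds of fixed rank. We determine what is true when the background is arbitrary. Identity covariance is then not enough, because pure noise can reach perfect alignment. It becomes enough once the features also lie on a sphere. For any such features computed without the pairing, under one moment condition on the shared content, contrastive PCA has a sharp phase transition. Its eigenvalues and eigenvector overlaps are universal functions of the dimension ratio and of what a supervised linear probe achieves on the same features. The background may have any rank, any tails and any dependence on the content. For the contrastive factor model we also give a leverage-normalized estimator that succeeds above the Gaussian threshold for every background law. Gaussian background is therefore least favorable for tests invariant under linear changes of coordinates.

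## 1 Introduction

Contrastive learning keeps what two views of an object share and discards the rest. Wang and Isola [2] split its objective into alignment of positive pairs and uniformity on the sphere. Wu, Sun and Yang [1] asked what uniformity contributes statistically. Their method, PCA++, maximizes alignment under an identity covariance constraint, and their asymptotics concern finitely many Gaussian background spikes. Real backgrounds can be sparse, heavy-tailed and of full rank, and real features are nonlinear. We ask whether uniformity still protects the signal there.

Throughout there are $n$ pairs, $N=2n$ views and $d$ features, and

$$\gamma=\frac dN,\qquad s=\sqrt{\gamma(1-\gamma)},\qquad \rho_*=\sqrt{\frac{\gamma}{1-\gamma}} .$$

**Whitening alone.** For every $\gamma>0$, a sparse background creates order $n$ spurious directions with perfect alignment (Example 3.1).

**Uniformity on the sphere.** Suppose the features have identity covariance and equal norms. Spurious alignment is then exactly $2s$ in the limit, whatever the background. A signal is recovered precisely when a supervised measure of its strength exceeds $s$ (Theorem 4.1).

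**A threshold free of the background.** Normalizing raw data can weaken a linear signal. In the factor model we instead normalize the rows of the whitened similarity matrix. This recovers every signal whose correlation across views exceeds $\rho_*$ (Theorem 4.2).

The contributions are:

1. An exact, distribution-free phase transition for contrastive PCA with uniform features.
2. An estimator that attains the sharp invariant detection threshold over all backgrounds, with an exact error formula.
3. A spectral bound for non-uniform random matchings (Proposition A.4), which yields both results.

### 1.1 Related work

**Foundations of contrastive learning.** Our model contains the latent class model of [3] with finitely many classes. Under a moment condition it also contains the augmentation model of [4], whose positive-pair kernel is studied in [5]. Those papers give population results and generalization bounds, and [6] gives rates for linear models. They do not locate a transition when $d$ is proportional to $n$.

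**High-dimensional two-view models.** For Gaussian data, whitened contrastive PCA is a spiked Fisher matrix problem. Its outliers and eigenvectors are known [7, 8, 9], as is the detection limit of invariant tests [10]. Optimal spectral methods for other two-view models appear in [11]. These works assume Gaussian data or linear images of independent entries.

**Random matchings.** Friedman's theorem [12] is a special case of Theorem 4.1. Its later proofs and extensions [13, 14] concern uniform permutations, and the bound in [15] also requires sparsity. Freeness over the diagonal [16] describes the bulk for permutation invariant matrices. Here the similarity matrix may be dense, and the pairing given the data is a Gibbs measure with no permutation invariance.

**Techniques.** Bounding a spectral radius through the characteristic polynomial is an idea of Bordenave, Chafaï and García-Zelada [17]; see also [18]. Mohanty and Rajaraman [19] apply it to non-backtracking matrices. Lemma B.1 is a form of the bound of Mingo and Speicher [20]. Our second estimator draws on non-backtracking spectral methods [21] and on jackknife diagonal deletion [22].

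## 2 Content–Background Model

A *content pair* $(u,u^+)$ has a fixed symmetric law on a standard Borel space, with marginal $P$. The two views are drawn independently through a channel:

$$x\sim \mathsf B_n(\cdot\mid u),\qquad x^+\sim \mathsf B_n(\cdot\mid u^+).$$

The channel adds the background. It is arbitrary and may depend on $n$.

We draw $n$ independent pairs and list the $N$ views in uniformly random order. The symmetric permutation matrix $\sigma$ exchanges each view with its partner. The *pool* $\mathcal F$ is the information in $(u_i,x_i)_{i\le N}$, together with any independent randomness. It does not include $\sigma$.

**Assumption 2.1 (Proportional regime).** $\gamma$ converges to a limit in $(0,1/2)$.

**Assumption 2.2 (Limited shared content).** The law of $(u,u^+)$ has density $\kappa(u,u')=\langle\varphi(u),\varphi(u')\rangle$ with respect to $P\otimes P$, where $\varphi$ takes values in a separable Hilbert space. Moreover $\mathbb E\,\kappa(u,u)^{1+\delta}<\infty$ for some $\delta>0$.

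**Assumption 2.3 (Uniform features).** The features $f_1,\dots,f_N\in\mathbb R^d$ are $\mathcal F$-measurable, and

$$\frac1N\sum_i f_if_i^\top=I_d,\qquad \|f_i\|^2=d\quad\text{for all } i .$$

**On the content assumption.** Suppose $u,u^+$ are independent augmentations of an object $w$, with density $p_w$ relative to $P$. Then $\kappa(u,u')=\mathbb E_w\,p_w(u)p_w(u')$ has the required form. The moment condition holds for finitely many latent classes. It also holds in the model of [1], with $u$ the signal coordinates: a standardized coordinate with correlation $\rho<1$ across views contributes a factor proportional to $e^{\rho u^2/(1+\rho)}$ to $\kappa(u,u)$. Some restriction is necessary, since $x^+=x$ aligns every direction.

**On the feature assumption.** One may start from raw data, random features or a network trained on other data. If any $d$ of the resulting vectors are linearly independent, a linear map followed by normalization makes them uniform [23, 24].

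Our second result uses a linear model in place of Assumptions 2.2 and 2.3.

**Assumption 2.4 (Factor model with arbitrary background).** $x=G^\top(y,z)$ and $x^+=G^\top(y^+,z^+)$ for an unknown invertible $G$. The backgrounds $z,z^+\in\mathbb R^{d-k}$ are i.i.d. with any law, possibly depending on $n$, and independent of $(y,y^+)$. The signal pair has a fixed centered law with finite sixth moments and identity marginal covariances. Finally $\mathbb E\,yy^{+\top}=\operatorname{diag}(\rho_1,\dots,\rho_k)$ with $\rho_1>\dots>\rho_k>0$. We allow $k=0$.

The model of [1], with distinct signal spikes $\lambda_j$, has $\rho_j=\lambda_j/(1+\lambda_j)$.

## 3 Contrastive PCA via Whitening Only

PCA++ maximizes the cross-covariance of the two views over directions of unit sample variance. A true signal direction scores about $\rho_j<1$. A background can score more.

**Example 3.1 (One-hot background).** Let $x,x^+$ be independent and uniform on $\{e_1,\dots,e_d\}$. Call a pair $(e_a,e_b)$ with $a\ne b$ *isolated* if neither vector occurs in another view. This has probability $e^{-2/\gamma}+o(1)$. Changing one view changes the count of isolated pairs by $O(1)$, so there are order $n$ of them with high probability.

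Each gives a direction $v=e_a+e_b$ with $v^\top x=v^\top x^+$ on every pair. These directions have orthogonal scores and alignment $1$, although there is no signal.

Whitening gives rare views large norms, so a direction can fit a single pair. Equal norms prevent this.

## 4 Enforcing Uniformity on the Sphere

### I. Uniform features

Let $F$ and $\Phi$ have rows $f_i^\top/\sqrt N$ and $\varphi(u_i)^\top/\sqrt N$. The contrastive covariance of [1] is $S^+=F^\top\sigma F$. The pooled covariance is already the identity, so contrastive PCA returns the eigenpairs $(\hat\lambda_j,\hat v_j)$ of $S^+$, in decreasing order. Define

$$\Gamma=F^\top\Phi,\qquad \Theta=\Gamma^\top\Gamma-\gamma\,\Phi^\top\Phi .$$

Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues of $\Theta$, padded with zeros, and let $b_j$ be the unit eigenvectors.

These are supervised quantities. The vector $\Gamma b$ is the least-squares probe for the target $\langle b,\varphi(u)\rangle$. The number $b^\top\Theta b$ is the mean square this probe explains, minus the fraction $\gamma$ explained by chance.

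**Theorem 4.1 (Universal phase transition).** *Let Assumptions 2.1–2.3 hold. Fix $j\ge1$ and $\epsilon>0$, and let $p\in\mathbb R^d$ be any $\mathcal F$-measurable unit vector.*

*(a) We have $\hat\lambda_d=-2s+o_P(1)$ and*

$$\hat\lambda_j=o_P(1)+\begin{cases}\theta_j+s^2/\theta_j,&\theta_j>s,\\ 2s,&\theta_j\le s.\end{cases}$$

*(b) On the event $\theta_j\le s$, we have $p^\top\hat v_j=o_P(1)$.*

*(c) On the event that $\theta_j\ge s+\epsilon$ and $|\theta_i-\theta_j|\ge\epsilon$ for all $i\ne j$,*

$$(p^\top\hat v_j)^2=\frac{\theta_j^2-s^2}{\theta_j(\theta_j^2-\gamma^2)}\,(p^\top\Gamma b_j)^2+o_P(1).$$

Taking $p$ to be the probe for a downstream label gives the correlation of each learned feature with that label on the sample.

For latent classes, $\theta_j=(R_j^2-\gamma)_++o_P(1)$, where the $R_j$ are the uncentered sample canonical correlations between features and class indicators. So **contrastive PCA finds a class direction exactly when the adjusted $R^2$ of the supervised probe, $(R_j^2-\gamma)/(1-\gamma)$, exceeds $\rho_*$.**

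For another special case, take $\kappa\equiv1$ and repeat each vector $\sqrt d\,e_a$ exactly $D\ge3$ times. Then $DS^+$ is the adjacency matrix of a random $D$-regular multigraph, and (a) gives Friedman's value $2\sqrt{D-1}$.

### II. Raw features

Under Assumption 2.4 the pooled data matrix is $X=[Y\ Z]G$. Let $y_1,\dots,y_k$ be the columns of $Y$. Let $\Pi$ project onto the column space of $X$, with leverages $\ell_i=\Pi_{ii}$. Set

$$\omega_i=\frac1{\max\{\sqrt{\ell_i(1-\ell_i)},\,\gamma\}},\qquad A=\operatorname{diag}(\omega)\big(\Pi-\operatorname{diag}(\ell)\big),\qquad B=\Big(\sigma-\frac{\mathbf 1\mathbf 1^\top}{N}\Big)A .$$

We estimate the signal scores by $\Pi\xi$, for leading eigenvectors $\xi$ of $B$. With bars denoting averages over $i$, define the observable numbers

$$\beta=\overline{\omega(1-\ell)},\qquad \alpha=\overline{\omega^2(1-\ell)^2},\qquad \chi=\overline{\omega^2\ell(1-\ell)}\le1 .$$

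**Theorem 4.2 (Recovery under every background).** *Let Assumptions 2.1 and 2.4 hold. Put $\mu_j=\beta\rho_j$ and fix $\epsilon>0$.*

*(a) Always $\mu_j\ge\rho_j/\rho_*$.*

*(b) With probability tending to one, every eigenvalue of $B$ of modulus above $1+\epsilon$ is within $\epsilon$ of some $\mu_j$.*

*(c) On the event $\mu_j\ge1+\epsilon$, outside an event of vanishing probability, $B$ has a simple real eigenvalue $\mu_j+o_P(1)$. Its eigenvector $\xi_j$ satisfies*

$$\tan^2\angle(\Pi\xi_j,y_j)=\mathcal R_j+o_P(1),\qquad \mathcal R_j=\bar\ell\;\frac{\alpha-\mu_j^2}{\mu_j^2-\chi}.$$

If $\rho_j>\rho_*$, then $\mathcal R_j\le\gamma^{-1}(\rho_j^2/\rho_*^2-1)^{-1}$. This bound does not involve the background.

**Corollary 4.3 (Gaussian background is least favorable).**

*(a) Consider testing $k=0$ against $k=1$ by tests invariant under all invertible linear maps of $\mathbb R^d$. If $\rho_1>\lim\rho_*$, one such test has vanishing errors uniformly over all backgrounds. If $\rho_1<\lim\rho_*$ and the data are Gaussian, no such test has vanishing errors.*

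*(b) In the model of [1], replace the background by any random vector orthogonal to the signal directions $a_1,\dots,a_k$ and independent of everything else. Let $\hat a_j$ solve $X\hat a_j=\Pi\xi_j$. If $\rho_j>\lim\rho_*$, then*

$$\tan^2\angle(\hat a_j,a_j)\le\frac{1+\lambda_j}{1-2s}\,\mathcal R_j+o_P(1).$$

## 5 Discussion and Future Work

**What uniformity does.** Identity covariance removes the scale of the background, and equal norms remove the effect of its shape. With both, the background affects contrastive PCA only through the supervised probe.

**Scope.** In Theorem 4.1 only the last linear map is learned from the pairs. Its negative part concerns contrastive PCA and does not cover all algorithms. The lower bound in Corollary 4.3 comes from [10] and concerns invariant tests. Methods that exploit a low-rank background, such as the truncation in [1], can work below $\rho_*$ and for $d\ge n$. Encoders trained end to end on the pairs remain open.

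# Appendix

## A Proofs

Put

$$\mathcal K=\Phi\Phi^\top=\big(\kappa(u_i,u_j)/N\big)_{ij},\qquad W=\sigma-\mathcal K,\qquad L=\lceil\log^2N\rceil .$$

The matrix $\mathcal K$ is positive semidefinite and entrywise nonnegative. The integral operator with kernel $\kappa$ is Markov, positive semidefinite and trace class. The law of large numbers in Hilbert–Schmidt norm therefore gives $\|\mathcal K\|=\|\Phi^\top\Phi\|\to1$ in probability.

By Assumption 2.2 we can fix $\eta=N^{-a}$, with $0<a\le1/4$, so that with probability tending to one

$$\|\mathcal K\|\le2,\qquad \operatorname{tr}\mathcal K\le C,\qquad \max_{i,j}\mathcal K_{ij}\le\eta^4. \tag{1}$$

### A.1 The pairing given the pool

**Lemma A.1 (Product form).** *There is $c>0$ with the following property. For each $\delta'>0$ there is $M$ such that, for large $N$, with probability at least $1-\delta'$ the pool satisfies (1) and admits a signed measure $\mathfrak m$ with*

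$$\Big|\mathbb P(\mathcal M\subset\sigma\mid\mathcal F)-\int\prod_{\{i,j\}\in\mathcal M}(D\mathcal KD)_{ij}\,\mathfrak m(dD)\Big|\le e^{-N^c}$$

*for all matchings $\mathcal M$ of at most $2L$ pairs. The measure has total variation at most $M$ and is supported on diagonal matrices with $\|D-I\|\le\eta$.*

**Proof.** First suppose that the eigenvalue $1$ of $\kappa$ is simple. Then $\kappa=1+\sum_{a\ge1}\nu_a\psi_a\otimes\psi_a$, where the $\psi_a$ are centered and orthonormal, $\sup\nu_a<1$ and $\sum\nu_a<\infty$.

Let $H(I)$ be the sum, over perfect matchings of $I\subset[N]$, of $\prod\kappa(u_i,u_j)$. The vector $(u_i)$ has density $H([N])/(N-1)!!$ relative to $P^{\otimes N}$. Given $(u_i)$, the views are independent of $\sigma$. Hence

$$\mathbb P(\mathcal M\subset\sigma\mid\mathcal F)=\frac{H(I)}{H([N])}\prod_{\{i,j\}\in\mathcal M}\kappa(u_i,u_j), \tag{2}$$

where $I$ is the set of indices not covered by $\mathcal M$.

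Take independent standard Gaussians $\zeta_0,\zeta_1,\dots$ and set

$$g_i=\zeta_0+\sum_{a\ge1}\sqrt{\nu_a}\,\zeta_a\psi_a(u_i),\qquad Q=\sum_{a\ge1}\nu_a\zeta_a^2,\qquad R^2=\zeta_0^2+Q .$$

Wick's formula gives $H(I)=\mathbb E_\zeta\prod_{i\in I}g_i$.

Let $\mathbb E_0$ average over $\zeta$ and over i.i.d. $u_i$, and put $N'=|I|\ge N-4L$. Since $\mathbb E_0[\prod_Ig_i^2\mid\zeta]=R^{2N'}$, Cauchy–Schwarz gives, for any event $\mathcal E$,

$$\mathbb E_0\Big[1_{\mathcal E}\prod_I|g_i|\Big]\le\big(\mathbb E_0R^{N'}\big)^{1/2}\big(\mathbb E_0[1_{\mathcal E}R^{N'}]\big)^{1/2}. \tag{3}$$

The function $N'\log R-R^2/2$ has its maximum at $\sqrt{N'}$ and second derivative at most $-1$. Also $(N'-1)!!\ge(N'/e)^{N'/2}$. Therefore

$$\frac{R^{N'}e^{-\zeta_0^2/2}}{(N'-1)!!}\le e^{Q/2}\,e^{-(R-\sqrt{N'})^2/2}. \tag{4}$$

Weighting by $e^{Q/2}$ turns the law of $(\zeta_a)_{a\ge1}$ into a finite multiple of a Gaussian law with bounded variances $1/(1-\nu_a)$. Under that law $Q$ has an exponential tail, and on (1) each $g_i-\zeta_0$ has variance $O(N\eta^4)$.

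Let $\mathcal G$ be the event that $\big||\zeta_0|-\sqrt N\big|$ and all $|g_i-\zeta_0|$ are at most $\eta\sqrt N/8$. Integrating (4), and using $\big|R-|\zeta_0|\big|\le\sqrt Q$, gives

$$\mathbb E_0R^{N'}\le C(N'-1)!!,\qquad \mathbb E_0\big[1_{(1)}1_{\mathcal G^c}R^{N'}\big]\le e^{-c'\eta^{-2}}(N'-1)!!. \tag{5}$$

On $\mathcal G$ all the $g_i$ have the same sign. Let $\mathfrak m$ be the image of $1_{\mathcal G}\prod_{i\le N}g_i\,\mathbb P(d\zeta)/H([N])$ under the map $D_{ii}=\sqrt N/|g_i|$. Then $\|D-I\|\le\eta/2$, and the contribution of $\mathcal G$ to (2) is the integral in the lemma.

When we take expectations under the true law of the pool, its density cancels the denominator $H([N])$. So (3) and (5) bound the expected total variation by a constant. They also bound the expected sum, over all $\mathcal M$, of the errors on (1) by $N^{O(L)}e^{-c'\eta^{-2}/2}$. Markov's inequality finishes this case.

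In general, the eigenfunctions with eigenvalue $1$ are those with $h(u)=h(u^+)$ almost surely. By compactness they are spanned by the indicators of a finite partition. A part of mass $\pi$ contains $\pi N+O_P(\sqrt N)$ views, and its normalized kernel $\pi\kappa$ has a simple top eigenvalue. Conditionally on which part contains each view, the parts are independent copies of the case above. Take the product of their measures, and absorb the normalizing factors $1+O_P(N^{-1/2})$ into $D$. ∎

### A.2 Pattern bounds

In Sections A.2–A.4 we condition on a pool as in Lemma A.1, so $\mathbb E$ averages over $\sigma$. Constants may depend on $M$ and on a fixed $K\ge2$.

Write $A^{(2)}=(|A_{ij}|^2)$ and $[H]=\|\mathcal K^{1/2}H\mathcal K^{1/2}\|$. For entrywise nonnegative $H$, the number $[H]^2$ is the spectral radius of $\mathcal KH\mathcal KH^\top$, so it increases with the entries of $H$.

Call a complex matrix $A$ *admissible* if

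$$\|A\|\le K,\qquad \sum_i|A_{ii}|\le K,\qquad \max_{i,j}|A_{ij}|\le1,\qquad [A^{(2)}]\le1 .$$

This class is convex. It is closed under transposition, complex conjugation and multiplication by scalars of modulus at most one. Its members satisfy $\|A^{(2)}\|\le K^2$.

A *pattern* consists of two directed multigraphs $G_A,G_W$ on one vertex set $V$, with loops allowed. Each vertex has the same degree in both graphs, between $1$ and $\Delta$. Each edge $e$ of $G_A$ carries an admissible label $A^e$. The value of the pattern is

$$\operatorname{val}=\mathbb E\sum_{\phi:V\to[N]\text{ injective}}\ \prod_{e\in G_A}A^e_{\phi(e)}\prod_{e\in G_W}W_{\phi(e)} .$$

We use three further terms.

- A *link* is a component of $G_A$ or $G_W$ with two vertices, no loop and at least two edges.
- A vertex is *regular* if it lies in a link of both graphs.
- A *ring* is a component of $G_A\cup G_W$ whose vertices are all regular. It is a cycle of alternating links.

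**Lemma A.2.** *There is $C_0$, independent of $\Delta$, such that for $N\ge N_0(\Delta)$ a pattern with $v\le4L$ vertices, $b$ irregular vertices and $q$ rings satisfies*

$$|\operatorname{val}|\le C_0^{q+1}\eta^{b/(40\Delta)} .$$

*For fixed graphs, the value is $o(1)$, uniformly in the labels, if some label has Frobenius norm at most $1$.*

**Proof.** Here $C$ may depend on $\Delta$.

**Step 1: a tensor norm.** For vectors put $\|h\|_\star=\max(\|h\|_2,\|h\|_\infty/\eta)$. For functions of several indices use the projective norm: the infimum of $\sum_l\prod_a\|h_{l,a}\|_\star$ over all decompositions $\sum_l\bigotimes_ah_{l,a}$.

The entrywise product satisfies $\|h\circ h'\|_\star\le\eta\|h\|_\star\|h'\|_\star$. So identifying two indices gains a factor $\eta$.

Writing $\mathcal K=\mathbb E\,gg^\top$ with $g$ Gaussian, (1) gives $\|\mathcal K\|_\star\le\mathbb E\|g\|_\star^2\le C$. Hence $\tilde{\mathcal K}=D\mathcal KD$ satisfies $\|\tilde{\mathcal K}-\mathcal K\|_\star\le C\eta$.

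**Step 2: averaging over $\sigma$.** Expand each factor $W=\sigma-\mathcal K$. A product of entries of $\sigma$ vanishes unless its distinct pairs form a matching, and then Lemma A.1 applies. The total error is at most $N^{O(L)}e^{-N^c}$, which is negligible against the claimed bound.

For fixed $D$ the result factors into one weight $\Omega$ for each component of $G_W$.

- A link with $t\ge2$ edges has entries $\Omega_{ij}=(-\mathcal K_{ij})^t+\tilde{\mathcal K}_{ij}\{(1-\mathcal K_{ij})^t-(-\mathcal K_{ij})^t\}$. Thus $\|\Omega\|_\star\le C$ and $|\Omega_{ij}|\le(1+4\eta)\mathcal K_{ij}$.
- A single non-loop edge has $\Omega=\tilde{\mathcal K}-\mathcal K$.
- Any other component, with $w$ vertices, gives at most $C^w$ products of entries of $\mathcal K$ and $\tilde{\mathcal K}$. A product with $e$ factors has norm at most $C^e\eta^{2e-w}$. If $w\ge3$ then $e\ge w-1$. If $w\le2$ there is a loop, and $e\ge w$.

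Every component on $w$ vertices that is not a link therefore has $\|\Omega\|_\star\le C^w\eta^{w/3}$. Let $b_W$ be the number of vertices in such components.

**Step 3: witnesses in $G_A$.** Let $b_A$ be the number of vertices in components of $G_A$ that have a loop or at least three vertices. A vertex of degree one is counted by $b_W$, so $b\le b_A+b_W$.

Take a maximal vertex-disjoint family of *witnesses* in $G_A$, each a looped vertex or a path on three vertices. Let $m$ be its size. Deleting the witnesses breaks the components counted by $b_A$ into pieces of at most two vertices, each adjacent to a witness. Hence $b_A\le(3+6\Delta)m$.

**Step 4: summation.** Remove the injectivity constraint by the identity

$$1[\phi\text{ injective}]=\det\big(1[\phi(a)=\phi(a')]\big)_{a,a'}=\sum_{\pi\in S_V}\operatorname{sgn}(\pi)\,1[\phi\circ\pi=\phi]. \tag{6}$$

At most $v^{2j}$ permutations have $v-j$ cycles, and each moves at most $2j$ vertices. Fix one.

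Let $U$ be the union of the components of $G_A$ that contain an irregular or moved vertex. Then $|U|\le2b+4j$. Decompose into rank-one tensors every weight $\Omega$ whose component meets $U$. This costs a factor $C^{|U|}\eta^{b_W/3}$ and places a vector of $\star$-norm one at each vertex concerned.

The sum now factors over $U$, at most $|U|$ alternating paths, and at most $q$ rings.

*The set $U$.* The identifications made by $\pi$ gain $\eta^j$. At least $(m-2j)_+$ witnesses contain no moved vertex. Order the vertices so that these paths are monotone, and apply Lemma B.1. The middle vertex of such a path contributes $\|h\|_\infty\le\eta$. A looped vertex contributes at most $\|h\circ\operatorname{diag}A^e\|_1\le K\eta$. So the factor from $U$ is at most $C^{|U|}\eta^{j+(m-2j)_+}$.

*Paths and rings.* Take absolute values entrywise. Replace each link of $G_W$ by $\mathcal K$, at total cost $(1+4\eta)^v\le2$. Bound each link of $G_A$ by $H=|A^e|\circ|A^{e'}|$, using any two of its edges and transposing where needed. The inequality $2xy\le x^2+y^2$ gives $[H]\le1$ and $\|H\|\le K^2$.

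A path then contributes at most $\|H_1\mathcal KH_2\cdots\mathcal KH_t\|\le2K^4$, whatever its length. A ring contributes at most $\operatorname{tr}(\mathcal KH_1\cdots\mathcal KH_t)$. This is bounded by the trace norm of $\mathcal K^{1/2}H_1\mathcal K^{1/2}$, and hence by

$$\sum_{i,i'}(H_1)_{ii'}\sqrt{\mathcal K_{ii}\mathcal K_{i'i'}}\le K^2\operatorname{tr}\mathcal K\le C_1, \tag{7}$$

where $C_1\ge1$ does not depend on $\Delta$.

Since $j+(m-2j)_+\ge j/2+m/4$, summing over $\pi$ and integrating over $D$ gives the bound

$$2M\,C_1^q\,C^b\,\eta^{b_W/3+m/4}\sum_{j\ge0}(Cv^2\eta^{1/2})^j .$$

Here $b_W/3+m/4\ge b/(36\Delta)$, which proves the first claim.

For the second claim, only the term $b=j=0$ remains. Choose $H_1$ to involve the label of Frobenius norm at most $1$. By Cauchy–Schwarz, the left side of (7) is then at most $K(\max_i\mathcal K_{ii}\operatorname{tr}\mathcal K)^{1/2}=o(1)$. ∎

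### A.3 Moments of the characteristic polynomial

Write $\det(I-zWA)=\sum_kc_k(A)z^k$ and $T_t=(WA)^tW$.

**Lemma A.3.** *The following hold uniformly over admissible $A$ and real unit vectors $h,h'$, for large $N$.*

*(a) $\mathbb E|c_k(A)|^2\le C(k+1)^C$ for all $k\le L$.*

*(b) For each fixed $k\ge1$, $\mathbb E|\operatorname{tr}(WA)^k|^2\le3C_0^3k^2+o(1)$ and $\mathbb E|h^\top T_{k-1}h'|^2=o(1)$.*

**Proof.** (a) By Cauchy–Binet, $c_k$ is a sum over $k$-sets $I,J$ and bijections $I\to J$ and $J\to I$. The first bijection is weighted by $W$ and the second by $A$. The sign does not change under relabeling.

Two such structures covering $[v]$, where $v\le4k$, form a pattern with $\Delta=4$. Thus

$$\mathbb E|c_k|^2\le\sum_{v\le4k}\frac1{v!}\sum_{\text{pairs of structures on }[v]}C_0^{q+1}\eta^{b/160}.$$

The *type* of a vertex records which of the four sets contain it, so there are $15$ types. In a link, the type of one endpoint determines all the edges and the type of the other endpoint.

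There are $(2t-1)!$ ordered pairs of perfect matchings of $[2t]$ that form a single cycle. So there are at most $15(2t-1)!$ rings on $[2t]$. With weight $C_0$ per ring, the exponential generating function of sets of rings is dominated coefficientwise by $(1-x^2)^{-15C_0/2}$. Its coefficients up to order $v$ are at most $(v+1)^C$.

Outside the rings, the regular vertices form chains that end at irregular vertices. An irregular vertex lies in at most one link, so it starts at most one chain. For each irregular vertex, record:

- its type;
- those of its images under the four bijections that are irregular;
- the graph in which its chain starts, the length of the chain, and its other end.

These data determine the part outside the rings up to isomorphism, and there are at most $(Cv^6)^b$ possibilities. The total is therefore at most

$$C_0\sum_{v\le4k}(v+1)^C\sum_{b\ge0}\big(Cv^6\eta^{1/160}\big)^b,$$

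which proves (a).

(b) Expand $|\operatorname{tr}(WA)^k|^2$ over two closed alternating walks, and group the terms by which positions coincide. This gives finitely many patterns. Those with $b>0$ contribute $o(1)$.

If $b=0$, each walk runs around a ring. There are at most $k$ choices for the length of the first ring. The second walk either uses a disjoint ring, with at most $k$ choices, or starts on the first, with at most $2k$ choices. This gives at most $3k^2$ patterns, each of value at most $C_0^3$.

For the last assertion, write $h^\top T_{k-1}h'=\operatorname{tr}\big((WA)^{k-1}Wh'h^\top\big)$. The matrix $h'h^\top/2$ is admissible, so the second claim of Lemma A.2 applies. ∎

### A.4 The resolvent bound

**Proposition A.4.** *Let Assumption 2.2 hold. Let $A$ be $\mathcal F$-measurable, with zero diagonal, $\|A\|\le K$, $\max|A_{ij}|\le1$ and $[A^{(2)}]\le1+o_P(1)$. Let $U,V$ be real $\mathcal F$-measurable matrices with Frobenius norms $O_P(1)$. Then for every $r<1$,*

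$$\sum_{t\ge0}r^t\|T_t\|_F=O_P(\sqrt N),\qquad \sum_{t\ge0}r^t\|U^\top T_tV\|_F=o_P(1).$$

**Proof.** Since $r<1$ is arbitrary, we may rescale so that $A$ is admissible and $\|U\|_F,\|V\|_F\le1$. Fix $r<r_1<r_2<1$ and $\delta'>0$.

**Step 1: the truncated determinant has no zeros.** Put

$$p(z)=\sum_{k\le L}c_kz^k,\qquad p_m(z)=\exp\Big(-\sum_{k=1}^m\operatorname{tr}(WA)^k\,\frac{z^k}{k}\Big).$$

By Lemma A.3 there is $M_1$, independent of the fixed integer $m$, such that for large $N$, with probability at least $1-\delta'$,

$$\sum_{k\le L}|c_k|r_2^k\le M_1,\qquad \sum_{k=1}^m|\operatorname{tr}(WA)^k|\,\frac{r_2^k}{k}\le M_1 .$$

The difference $p-p_m$ vanishes to order $m+1$ at zero. By the Schwarz lemma it is at most $(M_1+e^{M_1})(r_1/r_2)^{m+1}$ on $|z|\le r_1$. Also $|p_m|\ge e^{-M_1}$ there. Taking $m$ large gives $|p|\ge e^{-M_1}/2$ on that disc.

**Step 2: the adjugate.** Write $\operatorname{adj}(I-zWA)=\sum_kJ_kz^k$. The derivative of $c_{k+1}(A+\zeta E)$ at $\zeta=0$ is $-\operatorname{tr}(J_kWE)$.

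If $E$ is admissible, so is $(A+\zeta E)/(1+|\zeta|)$. Cauchy's formula on $|\zeta|=1/(k+1)$, homogeneity of $c_{k+1}$, and Lemma A.3(a) give

$$\mathbb E|\operatorname{tr}(J_kWE)|^2\le C(k+1)^C\qquad(k<L).$$

The choice $E=h'h^\top/2$ bounds every bilinear form of $J_kW$, including each diagonal entry.

Next take $E_{ab}=\epsilon_a\epsilon'_b\,e^{2\pi\mathrm i ab/N}/(2\sqrt N)$ for $a\ne b$ and $E_{aa}=0$, with independent random signs. This matrix is admissible. Averaging over the signs gives $1/(4N)$ times the sum of the squared off-diagonal entries of $J_kW$. Hence

$$\mathbb E\|J_kW\|_F^2\le C(k+1)^CN,\qquad \mathbb E\|U^\top J_kWV\|_F^2\le C(k+1)^C .$$

**Step 3: conclusion.** For $t<L$, the matrix $T_t$ is the $t$-th Taylor coefficient of $p(z)^{-1}\sum_{k<L}J_kWz^k$. Markov's inequality and Cauchy's estimate give, with probability at least $1-2\delta'$,

$$\|T_t\|_F\le M_2\sqrt N\,r_1^{-t},\qquad \|U^\top T_tV\|_F\le M_2\,r_1^{-t}\qquad(t<L).$$

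In particular $r^L\|(WA)^L\|\le1/N$ for large $N$. Since $T_{t+L}=(WA)^LT_t$, the terms with $t\ge L$ contribute $O(N^{-1/2})$ to either series. Each fixed term of the second series is $o_P(1)$ by Lemma A.3(b), and the geometric bound controls the remaining terms. ∎

### A.5 Proof of Theorem 4.1

Let $\Pi=FF^\top$ and $A=\Pi-\gamma I$, so that $\Theta=\Phi^\top A\Phi$. We restrict the Hilbert space to the span of the $\varphi(u_i)$, so all matrices are finite.

Assumption 2.3 says that $\Pi$ is a projection with constant diagonal $\gamma$. Hence $A$ has zero diagonal, and every row and column of $A^{(2)}$ sums to $s^2$. Proposition A.4 therefore applies to $A/s$.

Put $R=(I-zWA)^{-1}=I+zRWA$. With probability tending to one it exists on $|z|\le r/s$. Uniformly on that disc,

$$U^\top RWV=o_P(1),\qquad U^\top RV=U^\top V+o_P(1) \tag{8}$$

in Frobenius norm.

**Step 1: two identities.** Put $\lambda=1/z+s^2z$. This maps $0<|z|<1/s$ conformally onto $\mathbb C\setminus[-2s,2s]$. On that set $|z|\gamma<1$, because $\gamma<s$. Since $\sigma^2=I$,

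$$I-z\sigma A=(I+z\gamma\sigma)(I-\Sigma\Pi),\qquad \Sigma=\frac{z\sigma-z^2\gamma I}{1-z^2\gamma^2},$$

and $I-F^\top\Sigma F=z(\lambda-S^+)/(1-z^2\gamma^2)$.

So $\det(\lambda-S^+)$ and $\det(I-z\sigma A)$ differ by a nonvanishing factor. Using $F^\top(I-\Sigma\Pi)^{-1}F=(I-F^\top\Sigma F)^{-1}$, we also get

$$(\lambda-S^+)^{-1}=\frac z{1-z^2\gamma^2}\Big[I+zF^\top(I-z\sigma A)^{-1}\sigma F\Big]. \tag{9}$$

**Step 2: outliers.** Because $\sigma=W+\Phi\Phi^\top$,

$$\det(I-z\sigma A)=\det(R^{-1})\det\mathcal D(z),\qquad \mathcal D(z)=I-z\Phi^\top AR\Phi=I-z\Theta+o_P(1).$$

Take any contour on which $1/z$ stays a fixed distance from the spectrum of $\Theta$. The straight-line homotopy from $I-z\Theta$ to $\mathcal D(z)$ is invertible on it, so the two determinants have equally many zeros inside. The contour may depend on $\Theta$, because (8) is uniform in $z$.

By (1), only boundedly many eigenvalues of $\Theta$ exceed $s/2$. Also $\Theta\succeq-\gamma\|\mathcal K\|I$ and $\gamma<s$. Letting $r\uparrow1$, we find that the eigenvalues of $S^+$ away from $[-2s,2s]$ are $\theta_j+s^2/\theta_j+o_P(1)$ for $\theta_j>s$, with multiplicity.

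**Step 3: the resolvent.** Woodbury's identity gives

$$(I-z\sigma A)^{-1}=R+zR\Phi\,\mathcal D^{-1}\Phi^\top AR .$$

Insert this into (9), apply (8), and put $\zeta=1/z$. Uniformly for $|\zeta|\ge s/r$ at a fixed distance from the spectrum of $\Theta$,

$$p^\top(\lambda-S^+)^{-1}p=\frac{\zeta}{\zeta^2-\gamma^2}\Big[1+p^\top\Gamma(\zeta-\Theta)^{-1}\Gamma^\top p\Big]+o_P(1). \tag{10}$$

Since $\|\Gamma\|_F=O_P(1)$, some $\mathcal F$-measurable unit vector has $\Gamma^\top p=o_P(1)$. By (10), its spectral measure converges to the law with Stieltjes transform $\zeta/(\zeta^2-\gamma^2)$. Setting $\zeta=se^{\mathrm i\vartheta}$ shows that this law has positive density on $(-2s,2s)$. So unboundedly many eigenvalues lie near each endpoint. Together with Step 2, this proves (a).

For (b), take $\lambda=2s+\mathrm i\epsilon'$. Then $|\operatorname{Im}\zeta|$ has order $\sqrt{\epsilon'}$, so (10) is $O(\epsilon'^{-1/2})+o_P(1)$. Since $\hat\lambda_j=2s+o_P(1)$, the imaginary part of the left side has modulus at least $(p^\top\hat v_j)^2/(2\epsilon')$. Let $\epsilon'\downarrow0$.

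For (c), integrate (10) around $\theta_j+s^2/\theta_j$, using $d\lambda=(1-s^2/\zeta^2)\,d\zeta$. The left side gives $(p^\top\hat v_j)^2$. The residue at $\zeta=\theta_j$ is the stated expression. ∎

### A.6 Proof of Theorem 4.2

**Step 1: part (a).** Let $f(\ell)=\sqrt{(1-\ell)/\ell}$, and let $h$ be its tangent line at $\gamma$. Then

$$h(1)=f(\gamma)\Big(1-\frac1{2\gamma}\Big)\le0,\qquad h(0)\le2f(\gamma)\le\frac1\gamma .$$

So $(1-\ell)/\gamma\ge h(\ell)$ on $[0,1]$. The function $f$ is convex on $(0,3/4]$ and concave on $[3/4,1]$, and $f(1)\ge h(1)$. So $f\ge h$ as well. Hence

$$\omega_i(1-\ell_i)=\min\{f(\ell_i),(1-\ell_i)/\gamma\}\ge h(\ell_i).$$

Since $\bar\ell\le\gamma$ and $h$ decreases, $\beta\ge h(\gamma)=1/\rho_*$.

**Step 2: separating the signal.** Write $\tau=N^{-1}\operatorname{tr}$. Define $\Pi_0,\omega^0,A_0$ from $Z$ in place of $X$. Put $Q=I-\Pi_0$ and $E=\operatorname{diag}(\omega^0)Q$. The matching $\sigma$ is uniform and independent of $Z$.

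For a matrix $H$ of bounded norm that depends only on $(Z,\sigma)$,

$$N^{-1}y_i^\top Hy_j=1_{i=j}\,\tau\big(H(I+\rho_j\sigma)\big)+o_P(1). \tag{11}$$

Indeed, the first term is the conditional mean, and independence of the pairs gives variance $O(\|H\|_F^2/N^2)$. By Lemma B.2, $Y^\top QY/N=\tau(Q)I+o_P(1)$, where $\tau(Q)\ge1-\gamma$.

We have $\Pi=\Pi_0+QY(Y^\top QY)^{-1}Y^\top Q$. The entries of $QY$ have bounded sixth moments by the Marcinkiewicz–Zygmund inequality. So the diagonals of $\Pi$ and $\Pi_0$ differ uniformly by $O_P(N^{-2/3})$. The weight $\omega$ is a Lipschitz function of $\ell$. With $W=\sigma-\mathbf 1\mathbf 1^\top/N$, it follows that

$$B=WA_0+\mathcal E+WEY(Y^\top QY)^{-1}Y^\top Q,\qquad \|\mathcal E\|=O_P(N^{-2/3}). \tag{12}$$

The matrix $E+A_0$ is diagonal. So, up to $o_P(1)$,

$$\tau(E)=\beta,\qquad \tau(A_0A_0^\top)=-\tau(A_0E^\top)=\chi,\qquad \tau(EE^\top)=\alpha+\chi .$$

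The rows of $A_0$ have norm at most one, and $\|A_0\|\le1/\gamma$. For $\kappa\equiv1$ we have $[A_0^{(2)}]=\|A_0\|_F^2/N\le1$. So Proposition A.4 applies, with the rows of $Z$ as the pool.

For every $r<1$ it shows that $R=(I-zWA_0)^{-1}$ has norm $O_P(\sqrt N)$ uniformly on $|z|\le r$. Therefore

$$R'=\big(I-z(WA_0+\mathcal E)\big)^{-1}=\big(I+O_P(N^{-1/6})\big)R .$$

Averaging over $Y$ also gives $\sum_tr^t\|T_tEY\|_F=O_P(\sqrt N)$. Hence

$$R'WEy_j=\Xi_j(z)+o_P(\sqrt N),\qquad \Xi_j(z)=\sum_{t\ge0}z^tT_tEy_j,$$

and limits in this series may be taken term by term, uniformly in $z$.

**Step 3: the terms.** Let $H$ be one of $I,\Pi_0,Q$, and put $g_t=T_tEy_j$. Apply (11). In each normalized trace, replace $W$ by $\sigma$ at cost $O(1/N)$. Lemma B.2 then gives, up to $o_P(1)$,

$$N^{-1}y_i^\top Hg_t=1_{i=j}\,1_{t=0}\,\mu_j\tau(H),$$

$$N^{-1}g_{t'}^\top Hg_t=\tau(H)\Big\{1_{t=t'}\,(\alpha+\chi)\chi^t-1_{|t-t'|=1}\,\mu_j\chi^{\max(t,t')}\Big\}.$$

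In the second formula, the first term comes from $H$ lying opposite $EE^\top$ in the cyclic word. The second comes from the $\rho_j\sigma$ part of (11), with $H$ opposite $E$ or $E^\top$. Summing over $t$ and $t'$,

$$\frac{y_i^\top H\,\Xi_j}N=1_{i=j}\,\mu_j\tau(H)+o_P(1),\qquad \frac{\Xi_j^\top H\,\Xi_j}N=\tau(H)\frac{\alpha+\chi-2z\mu_j\chi}{1-z^2\chi}+o_P(1). \tag{13}$$

**Step 4: eigenvalues and eigenvectors.** By (12), the zeros of $\det(I-zB)$ in $|z|\le r$ are the zeros of the determinant of

$$I_k-z(Y^\top QY)^{-1}Y^\top QR'WEY=I_k-z\operatorname{diag}(\mu_1,\dots,\mu_k)+o_P(1).$$

The $\mu_j$ are bounded and separated. Rouché's theorem gives (b), and for $\mu_j\ge1+\epsilon$ a unique zero $\hat z=1/\mu_j+o_P(1)$. This zero is real, since $B$ is real.

At $\hat z$ the kernel of the $k\times k$ matrix is spanned by $e_j+o_P(1)$. So we may normalize $\xi_j=\Xi_j(\hat z)/\mu_j+o_P(\sqrt N)$. By (11) and (13), the residual $w=\xi_j-y_j$ satisfies

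$$Y^\top Hw=o_P(N),\qquad \frac{w^\top Hw}{N}=\tau(H)\frac{\alpha-\mu_j^2}{\mu_j^2-\chi}+o_P(1).$$

Therefore

$$\Pi\xi_j=y_j+\Pi_0w+QYc,\qquad c=o_P(1). \tag{14}$$

Finally $\|y_j\|^2/N\to1$, $y_j^\top\Pi_0w=o_P(N)$ and $\tau(\Pi_0)=\bar\ell+o(1)$. This proves (c). ∎

### A.7 Proof of Corollary 4.3

(a) Reject when the spectral radius of $B$ exceeds a constant strictly between $1$ and $\rho_1/\lim\rho_*$. This test depends only on $\Pi$ and $\sigma$, so it is invariant. By Theorem 4.2 its errors vanish along every sequence of backgrounds, and hence uniformly.

For Gaussian data, $(x\pm x^+)/\sqrt2$ form two independent samples of size $n$. Their covariances differ by a rank-one spike of relative size $2\rho_1/(1-\rho_1)$. Averaging an invariant test over rotations of each sample preserves its errors and makes it a function of the eigenvalues of the Fisher matrix.

Johnstone and Onatski [10, case SigD] prove that, when $d/n\to c\in(0,1)$, the null and alternative laws of these eigenvalues are mutually contiguous for spikes below $(c+\sqrt{2c-c^2})/(1-c)$. With $c=2\lim\gamma$, this number is the limit of $2\rho_*/(1-\rho_*)$. Contiguity rules out vanishing errors.

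(b) Use orthonormal coordinates that extend $a_1,\dots,a_k$. Then $Z=Z_b+Z_\varepsilon$, with $Z_\varepsilon$ standard Gaussian and independent of $Z_b$. Project onto the orthogonal complement of the columns of $Z_b$. This leaves a standard Gaussian matrix with at least $N-d$ rows and at most $d$ columns. So

$$\frac{s_{\min}(Z)^2}{N}\ge(\sqrt{1-\gamma}-\sqrt\gamma)^2-o_P(1)=1-2s-o_P(1).$$

By (14), the signal coordinates of $\hat a_j$ are $e_j/\sqrt{1+\lambda_j}+o_P(1)$. The remaining coordinates have squared norm at most $\mathcal R_j/(1-2s)+o_P(1)$. ∎

## B Preliminary Lemmas

**Lemma B.1 (after Mingo and Speicher [20]).** *Take a loopless directed multigraph on an ordered vertex set, with a matrix $A^e$ on each edge and a vector $h^a$ at each vertex. Then*

$$\Big|\sum_\phi\prod_ah^a_{\phi(a)}\prod_eA^e_{\phi(e)}\Big|\le\prod_e\|A^e\|\prod_a\|h^a\|_{p(a)} .$$

*Here $p(a)=\infty$ if $a$ has both an earlier and a later neighbor, $p(a)=1$ if $a$ is isolated, and $p(a)=2$ otherwise. Loops may be absorbed into the vectors.*

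**Proof.** Sweep through the vertices in order, keeping one tensor factor for each open edge. An edge acts on its factor by $A^e$ or its transpose. A vertex with $l$ earlier and $l'$ later edges acts by $\sum_ih_i\,e_i^{\otimes l'}(e_i^{\otimes l})^\top$, whose norm is at most $\|h\|_{p(a)}$. The sum is the composition of these operators. ∎

**Lemma B.2 (Short words).** *Let $\sigma$ be a uniform perfect matching and let $t$ be fixed. Let $M_1,\dots,M_t$ be deterministic matrices of bounded norm, indexed cyclically. Suppose they all have zero diagonal, except possibly two adjacent ones and one other. Then*

$$\tau(\sigma M_1\cdots\sigma M_t)=\sum_{i=1}^{t/2}\tau(M_i)\,\tau(M_{i+t/2})\prod_{a=1}^{t/2-1}\tau(M_{i+a}M_{i-a})+o_P(1),$$

*where the sum is zero for odd $t$.*

This is a case of the calculus of [16]. We give a direct proof.

**Proof.** Conjugating $\sigma$ by a transposition changes the normalized trace by $O(1/N)$. By Azuma's inequality it therefore suffices to compute the mean. By linearity, assume that each $M_i$ is diagonal or has zero diagonal.

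Group the closed walks by which positions coincide. A group that uses $e$ distinct pairs of $\sigma$ defines a graph $G$ of $M$-edges on $2e$ vertices. It contributes $(1+o(1))N^{-1-e}$ times the injective sum over $G$. We may assume that the loops of $G$ are exactly the diagonal letters.

Call a vertex an *end* if it carries only loops. There are at most two ends. Indeed, with three ends, the two adjacent diagonal letters would trap the walk on one pair, which has only two vertices.

Apply Lemma B.1 with bounded vectors. The unrestricted sum over $G$ is $O(N^{e+1})$. It is $O(N^{e+1/2})$ if $G$ has fewer than two ends or contains a path on three vertices. Every term of (6) with $\pi\ne\mathrm{id}$ is also $O(N^{e+1/2})$, since identifications remove a vertex and any new loop has weight zero.

So only graphs with two ends and no path on three vertices survive. Together with the pairs, such a graph forms a path. The walk moves along this path and reverses exactly at the diagonal letters. A closed walk reverses an even number of times, so there are exactly two diagonal letters, one at each end. They sit at opposite positions $i$ and $i+t/2$, and the sum factors as stated. ∎
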